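# Warded Datalog±: Bag Semantics beyond Ground Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi, Gottlob and Pichler defined a bag semantics for warded Datalog± by means of the oblivious chase. They showed how to compute the multiplicity of a ground atom when negation is ground, and left open how to count the different nulls for which an atom is derived. We solve this problem for all first-order queries and for a larger class of programs, called *stratum-warded*, in which a ward may be joined on nulls with positive and negated atoms of lower strata. For a fixed program and query, one can decide in polynomial time whether the query has finitely many answers in the chase, nulls included, and if so construct a $\{+,\times\}$-circuit for their number. On ordered databases, these numbers are exactly the multiplicities definable in stratified Datalog. In contrast, one negated atom that connects a ward to recursive atoms can make the parity of a multiplicity PSPACE-hard. We also prove the conjecture of the same authors that Datalog± with stratified ground negation expresses neither monus nor their identifier-preserving minority-based intersection.

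## 1 Introduction

Under bag semantics, a Datalog program produces one copy of an atom for each of its derivation trees [18, 19]. Bertossi, Gottlob and Pichler [6] showed that these copies can be represented under set semantics, by letting existential rules invent a tuple identifier (tid) for each of them. Their translation also gives a bag semantics to warded Datalog± [3] with stratified ground negation. For this language, they gave algorithms that decide whether a ground atom has finite multiplicity and compute that multiplicity.

These algorithms keep labelled nulls out of sight in two ways. First, the atom being counted is ground. Counting the *derivations* of the atoms $P(u,a)$, with $u$ a null, reduces to this case. Counting the *different nulls* $u$ requires duplicate elimination, and is posed as an open problem in [6, Section 7]. Second, negated atoms must not contain nulls, so a program cannot ask whether an invented object lacks some property.

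Our aim is a counting theorem that (a) applies to every first-order (FO) query on the possibly infinite chase, with nulls allowed in the answers, and (b) admits negation and further joins on nulls. We obtain it for *stratum-warded* programs. In such a program, a ward may be connected through harmful variables to other body literals, as long as all of them belong to lower strata. The count is returned as an arithmetic circuit. Some succinct format is necessary, because multiplicities can have exponentially many digits already in Datalog (Example 9). All upper bounds refer to data complexity. As in [6], the nulls being counted are those of the oblivious chase.

To our knowledge, later work does not address this problem. The rewriting of warded programs into Datalog [5] and the dyadic extension of warded programs [14] concern certain answers under set semantics. Answer counting under guarded rules [13] counts tuples of constants. The provenance semantics and circuits of [7, 12, 15] are for programs without existential variables. Queries with negation over existential rules are studied in [10], but with respect to core models.

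Our proofs build on several known ideas. Arranging the chase in a forest with few isomorphism types of subtrees is standard for guarded [8] and warded [4] rules. Our finite presentations are a recursive, weighted variant of hierarchical graph definitions, for which Lohrey [17] studied FO model checking. Describing tuples by pointers to ancestors and counting by inclusion–exclusion come from work on finite sparse structures [9, 16, 20]. Two further difficulties arise here. The sets being counted may be infinite, so their sizes cannot simply be subtracted. Moreover, the branching degrees of the forest are themselves answer counts over the forest.

**Structure and main results.** Section 2 fixes notation, and Section 8 lists open problems. Full proofs are in the appendix.

- In Section 3, we define stratum-warded programs and show that the tid translation preserves this class.
- In Section 4, we count FO answers in infinite instances that have a finite presentation of bounded width.
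- In Section 5, we prove the main result, Theorem 13. For a fixed stratum-warded program and FO query, finiteness of the answer set is decidable in polynomial time, and a circuit for a finite count can be built in polynomial time.
- In Section 6, we show that the restriction on negation cannot be dropped unless P = PSPACE. We also prove a converse of the translation of [6] on ordered databases.
- In Section 7, we prove the inexpressibility conjecture of [6].

## 2 Preliminaries

We write $\mathbb N_\infty=\mathbb N\cup\{\infty\}$, with $0\cdot\infty=0$, and $[m]=\{1,\dots,m\}$. For background on Datalog with stratified negation, denoted Datalog$^{\neg s}$, see [1].

### 2.1 Datalog± and the Chase

A rule has the form
$$\rho:\ \exists\bar z\,H\leftarrow A_1,\dots,A_k,\neg B_1,\dots,\neg B_l,$$
where $H$ is a single atom, the variables $\bar z$ occur only in $H$, and every other variable occurs in some $A_i$. A Datalog$^{\pm,\neg s}$ program $\Pi$ is a finite set of rules together with a stratification. The extensional predicates, which occur in no head, form stratum 0. In each rule, the stratum of every $A_i$ is at most that of $H$, and the stratum of every $B_i$ is smaller. Databases use only extensional predicates, which can always be arranged by adding copy rules.

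A *match* of a set of literals in an instance is an assignment to their variables that sends the positive atoms into the instance and the negated atoms outside it. Put $I_0=D$. The instance $I_s$ is the least extension of $I_{s-1}$ with the following property. If $\rho$ has its head in stratum $s$, and $h$ sends all $A_i$ into $I_s$ and all $B_i$ outside $I_{s-1}$, then $I_s$ contains $h(H)$, with each $z\in\bar z$ replaced by a null named after $(\rho,h,z)$. The last $I_s$ is the *oblivious chase* $\mathit{Chase}(\Pi,D)$.

The *affected* positions form the least set that contains every head position holding an existential variable, and every head position holding a variable whose positive body occurrences are all affected. A body variable is *harmless* if it has a positive body occurrence at a non-affected position, and *harmful* otherwise. The chase binds harmless variables only to constants. A harmful variable that occurs in the head is *dangerous*.

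A rule is *warded* if it has no dangerous variables, or if some $A_i$ contains them all and shares only harmless variables with the other positive body atoms. Negation is *ground* if negated atoms contain no harmful variables. Programs with ground negation form the language Datalog$^{\pm,\neg sg}$.

For an FO formula $\varphi(\bar x,\bar y)$ with equality and an instance $I$, let
$$\#\varphi^I(\bar a)=|\{\bar u : I\models\varphi(\bar a,\bar u)\}|\in\mathbb N_\infty .$$
Constants are passed to formulas through $\bar a$. Variables range over the nulls of $I$ and the finite set $\Delta$ of constants occurring in $D$, $\Pi$ and $\bar a$.

### 2.2 Bag Semantics

We recall the translation of [6]. For a multiset database $D$, given with all its copies listed, $D^+$ gives each copy of a fact its own tid in a new position 0. The program $\Pi^+$ replaces each rule $\rho$ by
$$\exists t\,\exists\bar z\,H(t;\ldots)\leftarrow A_1(t_1;\ldots),\dots,A_k(t_k;\ldots),\neg \mathit{Aux}_{B_1}(\ldots),\dots,\neg \mathit{Aux}_{B_l}(\ldots),$$
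with fresh variables $t,t_1,\dots,t_k$. It also has a rule $\mathit{Aux}_B(\bar x)\leftarrow B(t;\bar x)$ for each negated predicate $B$. No rule compares or copies tids, so we may treat those of $D^+$ as constants.

The *multiplicity* of an atom $P(\bar a)$ is the number of $t$ with $P(t;\bar a)\in\mathit{Chase}(\Pi^+,D^+)$.

**Theorem 1** ([6, Section 3]). *If $\Pi$ is a Datalog$^{\neg s}$ program, then $\Pi^+$ is warded with ground negation, and the multiplicity of each atom equals the number of its derivation trees.*

### 2.3 Arithmetic Circuits

A *circuit* is a sequence of gates. Each gate is $0$, $1$, $a+b$, $a\cdot b$ or $\max(a-1,0)$, where $a$ and $b$ are earlier gates. The circuit is *monotone* if it has no gate of the last kind.

**Lemma 2.** *A circuit can be converted in polynomial time into a monotone circuit that contains all its gate values. Given a gate of value $N$ and a number $M\ge1$ in binary, one can compute $\min(N,M)$ and $N\bmod M$ in polynomial time.*

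A *numeral* is a gate or the symbol $\infty$. All numerals used in one run of an algorithm belong to a single growing circuit. By Lemma 2, we can add, multiply and decrement numerals, and compare them with explicitly given numbers.

A subroutine is *efficient* if it runs in polynomial time and, in addition, the size of its output and the number of gates it adds are polynomial in the size of its input *without the circuit*. Thus polynomially many efficient calls, on inputs of polynomial size, keep the circuit polynomial.

## 3 Stratum-Warded Programs

Call two body literals of a rule, positive or negated, *linked* if they share a harmful variable. The links divide the body into connected *components*.

**Definition 3.** A rule is *stratum-warded* if it has no dangerous variables, or if it has a positive body atom $W$, the *ward*, such that

1. $W$ contains all dangerous variables, and
2. every other literal in the component of $W$ belongs to a lower stratum than the head.

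A program is stratum-warded if all its rules are. □

In a warded rule with ground negation, the component of $W$ is just $\{W\}$. Hence every warded Datalog$^{\pm,\neg sg}$ program is stratum-warded. The converse fails.

**Example 4.** The following program expands orders into parts. The last rule is in stratum 2, and the others are in stratum 1.
$$\begin{aligned}
\exists y\,\mathit{Part}(y,t)&\leftarrow \mathit{Order}(t)\\
\exists z\,\mathit{Sub}(y,z,t')&\leftarrow \mathit{Part}(y,t),\mathit{Needs}(t,t')\\
\mathit{Part}(z,t)&\leftarrow \mathit{Sub}(y,z,t)\\
\mathit{Fragile}(y)&\leftarrow \mathit{Sub}(y,z,t),\mathit{Glass}(t)\\
\mathit{Pad}(y)&\leftarrow \mathit{Sub}(y,z,t),\mathit{Fragile}(z),\neg\mathit{Fragile}(y)
\end{aligned}$$
The last rule joins its ward on the harmful variable $z$, and its negation is not ground. It is nevertheless stratum-warded.

Suppose that a car is ordered twice, a car needs a door, and a door needs a window and a mirror, both of glass. Then $\mathit{Fragile}$-atoms are derived four times, but for only two different nulls. If we add $\mathit{Needs}(\mathit{door},\mathit{door})$, then infinitely many nulls are fragile, while $\mathit{Pad}$ holds for exactly two. □

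**Proposition 5.** *If $\Pi$ is stratum-warded, then so is $\Pi^+$.*

It therefore suffices to count answers in the chase under set semantics.

## 4 Counting in Finitely Presented Instances

Throughout this section, the set of predicates is fixed.

### 4.1 Presentations

**Definition 6.** A *presentation* of width $w$ over $\Delta$ is a finite directed multigraph whose vertices are called *labels*. It has a root label without incoming edges, and carries the following data.

- Each label $\ell$ has a rank $\mathrm{rk}(\ell)\le w$, which is zero exactly for the root label.
- Each label $\ell$ has a set $\mathit{At}(\ell)$ of atoms whose arguments are constants from $\Delta$ or *slot numbers* from $[\mathrm{rk}(\ell)]$. Unless $\ell$ is the root label, each of these atoms contains slot number 1.
- Each edge $e:\ell\to\ell'$ has a numeral $\mu_e$ and an injection $f_e:\{2,\dots,\mathrm{rk}(\ell')\}\to[\mathrm{rk}(\ell)]$. □

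The size of a presentation includes $|\Delta|$. Its *nodes* are the words $(e_1,i_1)\cdots(e_n,i_n)$ such that $e_1\cdots e_n$ is a path from the root label and $0\le i_j<\mu_{e_j}$ for all $j$. The label $\lambda(t)$ of a node $t$ is the end of this path. The empty word is the *root*. The other nodes form a set $T$ and serve as nulls. The prefixes of $t$, including $t$ itself, are its *ancestors*, and $t$ is their *descendant*.

The *slots* of a node in $T$ are defined by
$$t[1]=t,\qquad (t(e,i))[j]=t[f_e(j)]\quad\text{for } j\ge2 .$$
They are pairwise distinct ancestors of the node. For $\alpha\in\mathit{At}(\lambda(t))$, let $\alpha[t]$ be obtained by replacing each slot number $j$ by $t[j]$. The *presented instance* consists of all atoms $\alpha[t]$, and has domain $\Delta\cup T$.

### 4.2 Types

An *address* of length $m\ge0$ is an expression $x_i[j_1]\cdots[j_m]$ with $j_1,\dots,j_m\in[w]$. On a tuple $\bar u$ over $T$, it denotes the node $u_i[j_1]\cdots[j_m]$, provided that all these slots exist. Let $U_k(\bar u)$ be the set of values of the addresses of length at most $k$.

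The *$k$-type* $\mathrm{tp}_k(\bar u)$ records which addresses of length at most $k$ are defined, the labels of their values, and which values are equal. If a tuple also contains constants, its type records them literally. For fixed $w$, $k$ and tuple length, the number of types is polynomial in the size of the presentation.

For a $k$-type $\sigma$, let $N(\bar u,\sigma)$ be the number of $z\in T$ with $\mathrm{tp}_k(\bar u,z)=\sigma$.

**Proposition 7.** *For all $w,k\ge1$ there is $K\ge k$ such that, in each presentation of width $w$ and for each $k$-type $\sigma$, the number $N(\bar u,\sigma)$ depends only on $\mathrm{tp}_K(\bar u)$.*

*Proof idea.* The type $\sigma$ requires some addresses of $z$ to take given values, and the others to avoid $U_k(\bar u)$. Requirements of the first kind confine $z$ to a subtree determined by its label. For those of the second kind, a sunflower argument in the style of [11] shows that the type determines whether the count is infinite. If it is finite, the same argument supplies a finite set in which inclusion–exclusion is valid.

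**Theorem 8.** *Fix $w$ and an FO formula $\varphi(\bar x,\bar y)$. There is $K$ such that, in each instance $I$ with a presentation of width $w$, the number $\#\varphi^I(\bar u)$ depends only on $\mathrm{tp}_K(\bar u)$. Given the presentation and a tuple $\bar u$ over $\Delta\cup T$, a numeral for $\#\varphi^I(\bar u)$ can be computed efficiently.*

*Proof idea.* By Proposition 7, each variable needs to range over only one representative of each type. The number of nodes of that type is a weighted path count in a graph of polynomial size. The algorithm itself performs no inclusion–exclusion.

## 5 Decidability and Complexity of Counting

Fix a stratum-warded program $\Pi$ and an FO formula $\varphi$. Given $D$ and $\bar a$, we wish to decide whether $\#\varphi^{\mathit{Chase}(\Pi,D)}(\bar a)$ is finite and, if so, to compute it. The problems FINITENESS and MULTIPLICITY of [6] are the special case in which the program is the translation of a warded Datalog$^{\pm,\neg sg}$ program and $\varphi(\bar x,t)=P(t;\bar x)$. Repeated squaring shows that the output format matters.

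**Example 9.** Take the rules $V(x)\leftarrow S(x)$ and $V(z)\leftarrow \mathit{Mul}(z,x,y),V(x),V(y)$. Let $D$ consist of two copies of $S(a_0)$ and the facts $\mathit{Mul}(a_{i+1},a_i,a_i)$ for $i<n$. Then $V(a_n)$ has multiplicity $2^{2^n}$, which cannot be written in binary in polynomial time. The polynomial bound for MULTIPLICITY in [6, Section 5] must therefore be read as a bound on arithmetic operations, or as referring to a succinct output. □

We construct a presentation of the chase one stratum at a time. After a routine normalization (Appendix C), every rule has a ward and at most one existential variable. Let $w\ge1$ bound the arities.

Fix a stratum $s$, and suppose that $I=I_{s-1}$ is given by a presentation $\mathcal P$ of width $w$. The nulls of $I$ are called *old*, and all others *new*. Instantiate the harmless variables of the rules of stratum $s$ by constants from $\Delta$ in all possible ways. This gives a family $R$ of polynomially many rules, in which different instantiations count as different members. The body of each $r\in R$ splits into

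- the ward $W_r$;
- the *local part* $L_r$, which is the rest of the ward's component;
- the *global part* $G_r$, which consists of all remaining literals.

The global part shares no variable with $W_r$, $L_r$ or the head. It can therefore influence the chase only through its number of matches. We first treat these numbers as parameters.

A *local match* of $r$ is an assignment to the variables of $W_r$ and $L_r$ that sends the positive atoms of $L_r$ into $I$ and its negated atoms outside $I$. For $\kappa\in\mathbb N_\infty^R$, let $I(\kappa)$ be the least extension of $I$ with the following property:

> If $h$ is a local match of $r$, $h(W_r)\in I(\kappa)$ and $0\le i<\kappa_r$, then $I(\kappa)$ contains the head of $r$ under $h$, with the existential variable, if any, replaced by the new null $\langle r,h,i\rangle$.

Let $F(\kappa)_r$ be the number of matches of $G_r$ in $I(\kappa)$. If $\kappa\le\kappa'$, then $I(\kappa)\subseteq I(\kappa')$ and $F(\kappa)\le F(\kappa')$. Put $\kappa^n=F^n(\bar 0)$ and $\kappa^*=\sup_n\kappa^n$.

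**Lemma 10.** *The instance $I_s$ is isomorphic to $I(\kappa^*)$ by a map that fixes constants and old nulls. Moreover, $F(\kappa^*)=\kappa^*$.*

**Lemma 11.** *From $\mathcal P$ and numerals for $\kappa$, one can efficiently compute a presentation of $I(\kappa)$ of width $w$, as well as numerals for $F(\kappa)$.*

**Lemma 12.** *From $\mathcal P$, one can efficiently compute numerals for $\kappa^*$.*

*Proof idea.* The sequence $\kappa^n$ need not become constant, but its support does. We set all coordinates in the final support to $\infty$, and lower a coordinate whenever $F$ returns a finite value for it. Every such value is exact, and the coordinates that are never lowered are infinite.

**Theorem 13.** *Fix a stratum-warded program $\Pi$ and an FO formula $\varphi(\bar x,\bar y)$. Given a database $D$ and a tuple $\bar a$ of constants, one can decide in polynomial time whether*
$$N=|\{\bar u:\mathit{Chase}(\Pi,D)\models\varphi(\bar a,\bar u)\}|$$
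*is finite, where $\bar u$ ranges over tuples of constants and nulls. If it is, one can construct in polynomial time a monotone circuit with output value $N$.*

*Proof.* The database has a presentation consisting of the root label alone. Lemmas 10–12 turn a presentation of $I_{s-1}$ efficiently into one of $I_s$. The number of strata is fixed, so we obtain a presentation of the chase in polynomial time. Now apply Theorem 8 and Lemma 2. ∎

**Corollary 14.** *In the setting of Theorem 13, and also for $\mathit{Chase}(\Pi^+,D^+)$ with $D$ a multiset database, the following hold.*

1. *Whether $N\ge M$, for $M$ in binary, is decidable in polynomial time. In particular, so is the truth of a fixed FO sentence in the chase.*
2. *If $N$ is finite, then $N\bmod M$ is computable in polynomial time, and $N$ is computable in binary in time polynomial in the input size and $\log(N+2)$.*

The formula $P(t;\bar x)$, with $t$ counted, gives the multiplicities of ground atoms, now for all stratum-warded programs. The formula $\mathit{Null}(u)\wedge\exists t\,P(t;u,x)$, with $u$ counted, solves the open problem of [6] on different nulls. Here $\mathit{Null}(u)$ says that $u$ occurs in no extensional atom and differs from the constants of $\Pi$.

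## 6 Hardness and Expressive Power

### 6.1 Unrestricted Negation

Definition 3 does not allow a negated atom to connect the ward to other atoms of the current stratum. A single such connection can destroy tractability, even for ground atoms.

**Theorem 15.** *There is a fixed Datalog$^{\pm,\neg s}$ program with exactly one negated atom, whose positive part is warded, for which deciding whether a ground atom has odd multiplicity is*

1. *PSPACE-hard on inputs where the multiplicity is finite, and*
2. *$\oplus$P-hard on inputs where the multiplicity has polynomially many digits.*

*Proof idea.* The negated atom expresses $v\ne u$. We generate two copies of a tree of nulls, so that the relevant sums over all nodes are even. A sum over all $v\neq u$ then has the same parity as its missing term. Modulo 2, the inequality thus acts as an equality and simulates the joins that wardedness forbids.

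By Lemma 2, the conclusion of Theorem 13 fails for the translation of this program unless P = PSPACE.

### 6.2 From Set Semantics Back to Bag Semantics

Theorem 1 expresses every Datalog$^{\neg s}$ multiplicity as a count over a warded chase. Theorem 13 yields a converse in the presence of an order. An *ordered database* is a set of facts that includes a linear order $\le$ on its active domain, which we assume to have at least two elements.

**Theorem 16.** *For an isomorphism-invariant function $f$ from the ordered databases of a fixed schema to $\mathbb N_\infty$, the following are equivalent.*

1. *$f(D)$ is the number of derivation trees of a nullary atom under a fixed constant-free Datalog$^{\neg s}$ program.*
2. *$f(D)$ is the number of answers to a fixed FO formula in the chase of $D$ under a fixed constant-free stratum-warded program.*
3. *A numeral for $f(D)$ is computable in polynomial time.*

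The problem PosSLP [2] asks whether a circuit over $0,1,+,-,\times$ has a positive value.

**Corollary 17.** *For each fixed stratum-warded program, deciding whether one ground atom has larger multiplicity than another reduces in polynomial time to PosSLP. For some fixed Datalog program, this problem is PosSLP-hard.*

## 7 Multiset Relational Algebra

Suppose that a tuple has $m$ copies in $P$ and $n$ copies in $Q$. The monus $P\ominus Q$ contains $\max(m-n,0)$ copies of it. The minority-based intersection $P\cap_{mb}Q$, as defined in [6, Section 6], keeps the copies from $P$ with their tids if $m\le n$, and those from $Q$ otherwise.

Bertossi, Gottlob and Pichler showed that neither operation is expressible in Datalog$^{\neg s}$, and conjectured the same for Datalog$^{\pm,\neg sg}$. The conjecture has a short proof, which is independent of Theorem 13.

**Proposition 18.** *No Datalog$^{\pm,\neg sg}$ program, warded or not, computes $\cap_{mb}$ as just defined. Nor does any such program compute $\ominus$, whichever tids it assigns to the output. This holds even if input tids are treated as constants.*

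*Proof idea.* Once $m$ and $n$ are large, the ground atoms of each stratum stop changing, up to renaming of tids. From then on, the chase grows monotonically with $m$ and $n$, which neither operation does.

## 8 Conclusions and Future Work

We have extended the counting results of [6] from ground atoms to FO queries with nulls, and from warded programs with ground negation to stratum-warded programs. Negation that connects a ward to recursive atoms can make exact counting hard.

Theorem 15 leaves open whether mere finiteness stays tractable under unrestricted stratified negation. We have also not determined the combined complexity of our problems, nor for which programs and queries the translation back into Datalog$^{\neg s}$ is possible without an order.

## References

1. S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.
2. E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38(5), 2009.
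3. M. Arenas, G. Gottlob, A. Pieris. Expressive languages for querying the semantic web. *ACM Trans. Database Syst.* 43(3), 2018.
4. L. Bellomarini, E. Sallinger, G. Gottlob. The Vadalog system: Datalog-based reasoning for knowledge graphs. *PVLDB* 11(9), 2018.
5. G. Berger, G. Gottlob, A. Pieris, E. Sallinger. The space-efficient core of Vadalog. *PODS*, 2019. arXiv:1809.05951.
6. L. Bertossi, G. Gottlob, R. Pichler. Datalog: Bag semantics via set semantics. *ICDT*, 2019. arXiv:1803.06445.
7. C. Bourgaux, P. Bourhis, L. Peterfreund, M. Thomazo. Revisiting semiring provenance for Datalog. *KR*, 2022. arXiv:2202.10766.
8. A. Calì, G. Gottlob, T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *J. Web Semantics* 14, 2012.
9. Z. Dvořák, D. Král', R. Thomas. Testing first-order properties for subclasses of sparse graphs. *J. ACM* 60(5), 2013.
10. S. Ellmauthaler, M. Krötzsch, S. Mennicke. Answering queries with negation over existential rules. *AAAI*, 2022. arXiv:2112.07376.
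11. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
12. A. Z. Fan, P. Koutris, S. Roy. Circuits and formulas for Datalog over semirings. arXiv:2504.08914, 2025.
13. C. Feier, C. Lutz, M. Przybyłko. Answer counting under guarded TGDs. *ICDT*, 2021. arXiv:2101.03058.
14. G. Gottlob, M. Manna, C. Marte. Dyadic existential rules. arXiv:2307.12051, 2023.
15. T. J. Green, G. Karvounarakis, V. Tannen. Provenance semirings. *PODS*, 2007.
16. W. Kazana, L. Segoufin. First-order queries on classes of structures with bounded expansion. arXiv:1802.04613, 2018.
17. M. Lohrey. Model-checking hierarchical structures. *LICS*, 2005.
18. I. S. Mumick, H. Pirahesh, R. Ramakrishnan. The magic of duplicates and aggregates. *VLDB*, 1990.
19. I. S. Mumick, O. Shmueli. Finiteness properties of database queries. *Australian Database Conference*, 1993.
20. S. Toruńczyk. Aggregate queries on sparse databases. *PODS*, 2020. arXiv:1912.12338.

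## A Proofs for Sections 2 and 3

**Proof of Lemma 2.** A monotone circuit can be evaluated with all values capped at $M$, or modulo $M$. So only the conversion needs proof.

Let the gates be $g_1,\dots,g_n$. For increasing $i$ and all $0\le j\le n-i$, we build a monotone gate $[g_i,j]$ of value $\max(g_i-j,0)$. Comparisons with $j$ are made by capped evaluation of the part already built. Constant gates are immediate.

- If $g_i=\max(a-1,0)$, take $[a,j+1]$.
- If $g_i=a+b$, let $c=\min(a,j)$ and take $[a,c]+[b,j-c]$.
- Suppose $g_i=a\cdot b$. If one factor is zero or both are at most $j$, the required value is at most $n^2$ and can be built directly. Otherwise we may assume $a\ge1$ and $b>j$, and we take $[a,1]\cdot[b,0]+[b,j]$. ∎

**Proof of Proposition 5.** Double the stratum of every predicate of $\Pi$, and put $\mathit{Aux}_B$ one stratum above $B$. This stratifies $\Pi^+$.

The tid variables in a rule body occur there once and do not occur in the head. The auxiliary predicates never occur positively in a body. Hence the original positions and variables keep their classification, and the links and dangerous variables of each translated rule are unchanged. The auxiliary rules have a single body atom, which serves as ward. ∎

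## B Proofs for Section 4

Fix a presentation of width $w$. For $y\in T$, let $T_y$ be the set of descendants of $y$.

**Lemma 19.** *Let $y\in T$.*

1. *If $z\in T_y$, then $U_k(z)\subseteq T_y\cup U_k(y)$.*
2. *Suppose $\mathrm{tp}_k(y)=\mathrm{tp}_k(y')$. Put $g(yv)=y'v$ for $yv\in T_y$, and $g(a(y))=a(y')$ for addresses $a$ of length at most $k$. Then $g$ is a label-preserving bijection from $T_y\cup U_k(y)$ to $T_{y'}\cup U_k(y')$. For $z\in T_y$ and every such address, $g(a(z))=a(g(z))$, with one side defined exactly when the other is. In particular, $\mathrm{tp}_k(g(z))=\mathrm{tp}_k(z)$.*

*Proof.* By induction on the word $v$, the slot $(yv)[j]$ is either $yv'$ for a prefix $v'$ of $v$, or a slot $y[j']$. Which expression applies depends only on $v$ and $j$. Consequently $a(yv)$ is either $yv'$ or $a'(y)$, with $a'$ no longer than $a$, and the expression depends only on $v$ and $a$. This proves the first claim.

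For the second, note that $T_y\cap U_k(y)=\{y\}$. Since $\lambda(y)=\lambda(y')$, the word $yv$ is a node exactly when $y'v$ is. Together with the equality of types, this makes $g$ a well-defined label-preserving bijection. It commutes with addresses by the description above. ∎

Call $E\subseteq T^m$ *$k$-local* if membership in $E$ depends only on the $k$-type, and every tuple in $E$ has an entry $z$, its *anchor*, such that all its entries lie in $U_k(z)$. For a partial tuple $q:J\to T$ with $J\subseteq[m]$, let $E[q]$ be the set of tuples in $E$ that extend $q$.

**Lemma 20.** *Let $E$ be $k$-local, $J\neq\emptyset$ and $E[q]\ne\emptyset$. Then all entries of $q$ lie in $U_k(y)$ for some entry $y$ of $q$. If $q':J\to T$ has the same $2k$-type as $q$, then some injective partial map on $T$ sends $E[q]$ bijectively onto $E[q']$.*

*Proof.* The entries of $q$ are ancestors of the anchor of any tuple in $E[q]$, so they lie on one branch. Let $y$ be the lowest of them. The first claim follows from Lemma 19(1).

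Let $y'$ be the corresponding entry of $q'$, and take $g$ from Lemma 19(2) for depth $2k$. Equality of the types gives $g(q)=q'$. The anchor $z$ of any $\bar e\in E[q]$ lies in $T_y$. Each address of length at most $k$ on $\bar e$ can be rewritten as an address of length at most $2k$ on $z$. Hence $g(\bar e)$ has the same $k$-type as $\bar e$, and belongs to $E[q']$. The anchors of tuples in $E[q']$ lie in $T_{y'}$, so the same argument applies to $g^{-1}$. ∎

Let $p$ be a partial tuple and $\bar x$ a tuple over $T$. An extension of $p$ *avoids* $\bar x$ if none of its entries outside $\mathrm{dom}(p)$ occurs in $\bar x$. Let $\mathrm{av}(E,p,\bar x)$ be the number of tuples in $E[p]$ that avoid $\bar x$.

**Lemma 21.** *Fix a $k$-local relation $E\subseteq T^m$ and the domain of $p$. Then $\mathrm{av}(E,p,\bar x)$ depends only on $\mathrm{tp}_K(p,\bar x)$, where $K=2^{m+1}k$.*

*Proof.* We use induction on $m\ge1$. Call $q:J\to T$ a *core* if $E[q]$ has an infinite subset on which every coordinate outside $J$ is injective. This forces $J\ne[m]$.

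Every infinite set of $m$-tuples has an infinite subset on which each coordinate is constant or injective. Therefore:

> $(*)$ Every infinite subset of $E[p]$ contains a tuple that extends some core $q\supseteq p$.

*The infinite case.* By $(*)$, if $\mathrm{av}(E,p,\bar x)=\infty$, then some core $q\supseteq p$ avoids $\bar x$. Conversely, such a core yields infinitely many avoiding tuples, because an injective coordinate takes values in $\bar x$ only finitely often.

For $J\ne\emptyset$, Lemma 20 shows that the cores with domain $J$ form a $2k$-local relation $C_J$ of arity less than $m$. By induction, for each such $J\supseteq\mathrm{dom}(p)$, the $K$-type of $(p,\bar x)$ determines whether $\mathrm{av}(C_J,p,\bar x)>0$. Whether the empty tuple is a core depends on $E$ alone, and for $m=1$ this is the only case. Thus the $K$-type determines whether $\mathrm{av}(E,p,\bar x)$ is infinite.

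*The finite case.* Let $E_0$ consist of the tuples of $E$ that have no core among their restrictions to sets $J\supseteq\mathrm{dom}(p)$. This relation is $2k$-local, and $E_0[p]$ is finite by $(*)$. If $\mathrm{av}(E,p,\bar x)$ is finite, then no core extending $p$ avoids $\bar x$, so all avoiding tuples lie in $E_0[p]$. Inclusion–exclusion in this finite set gives
$$\mathrm{av}(E,p,\bar x)=\sum_q(-1)^{|\mathrm{dom}(q)\setminus\mathrm{dom}(p)|}\,|E_0[q]| ,$$
where $q$ ranges over the extensions of $p$ whose additional entries all occur in $\bar x$.

By Lemma 20, $|E_0[q]|$ depends only on the domain and the $4k$-type of $q$. For empty $q$ this is trivial. Since $K\ge4k$, the sum is determined by $\mathrm{tp}_K(p,\bar x)$. ∎

**Proof of Proposition 7.** We may assume that $\sigma$ is the type of some tuple and agrees with $\mathrm{tp}_k(\bar u)$, since otherwise the count is zero.

Let $a_1,\dots,a_m$ be the addresses on the last variable that $\sigma$ declares defined, including the address of length zero. Then $m\le(w+1)^k$. Let $E$ consist of the tuples $(a_1(z),\dots,a_m(z))$ for all $z$ whose own $k$-type is as prescribed by $\sigma$. This relation is $k$-local.

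Whenever $\sigma$ equates $a_j$ with some address on $\bar u$, choose one such address $b_j$ and put $p(j)=b_j(\bar u)$. Let $\bar x$ list $U_k(\bar u)$. Then $N(\bar u,\sigma)=\mathrm{av}(E,p,\bar x)$. For every $K'$, the $K'$-type of $(p,\bar x)$ is determined by the $(K'+k)$-type of $\bar u$. Lemma 21 completes the proof. ∎

**Lemma 22.** *Fix $w$, $k$ and the number of entries of $\bar u$. Given a presentation and $\bar u$, one can efficiently list all $k$-types $\sigma$ with $N(\bar u,\sigma)>0$, each with a numeral for $N(\bar u,\sigma)$ and a node $z_\sigma$ such that $\mathrm{tp}_k(\bar u,z_\sigma)=\sigma$.*

*Proof.* Let $X$ consist of the root and all ancestors of the nodes in $\bar u$. We inspect the non-root nodes in $X$ individually. Every node outside $X$ has a unique form $t(e,i)v$ with $t\in X$ and $t(e,i)\notin X$.

Consider any node $z(e,i)\notin X$. An address on this node either denotes the node itself, which is not an ancestor of $z$ or of an entry of $\bar u$, or can be rewritten by $f_e$ into an address on $z$ of no greater length. This has two consequences.

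- For $t\in X$ and an edge $e$, all children $t(e,i)\notin X$ have the same type together with $\bar u$. There are $\mu_e-c$ of them, where $c$ is the number of children $t(e,i)$ in $X$. Since $c$ is at most the number of entries of $\bar u$, boundedly many decrements give a numeral for $\mu_e-c$.
- For $z\notin X$, the type $\mathrm{tp}_k(\bar u,z(e,i))$ is determined by $\mathrm{tp}_k(\bar u,z)$ and $e$.

Form a multigraph on the types, with an additional source vertex. The first item gives edges from the source, of weight $\mu_e-c$. The second gives edges between types, of weight $\mu_e$. Delete the edges of weight zero and keep the part reachable from the source. This graph has polynomial size.

The number of nodes outside $X$ of type $\sigma$ is the sum, over all walks from the source to $\sigma$, of the product of the edge weights. It is infinite if one of these walks meets a cycle or an infinite weight. Otherwise the relevant subgraph is acyclic, and dynamic programming expresses the sum with polynomially many gates.

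A shortest walk gives a representative of polynomial length: use the least index that leaves $X$ in the first step, and index 0 afterwards. ∎

**Proof of Theorem 8.** We prove both claims by induction on $\varphi$ and, for a fixed formula, on the number of counted variables.

Suppose first that no variable is counted, so that the count is a truth value. An atom with nulls belongs to the instance exactly if it equals $\alpha[t]$ for one of its own nulls $t$ and some $\alpha\in\mathit{At}(\lambda(t))$. Ground atoms are listed at the root. Hence atomic formulas, including equalities, are decided by the 1-type. Boolean connectives are immediate. A formula $\exists y\,\psi$ holds exactly if the count for $\psi$, with $y$ counted, is nonzero. This can be tested by Lemma 2.

Now let the counted variables be $y\bar y'$. Write $n(\bar u,z)$ for the count with $y$ fixed to $z$. By induction, it is efficiently computable and depends only on $\mathrm{tp}_k(\bar u,z)$, for some $k\ge1$. Thus
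$$\#\varphi^I(\bar u)=\sum_{c\in\Delta}n(\bar u,c)+\sum_\sigma N(\bar u,\sigma)\cdot n(\bar u,z_\sigma).$$
By Proposition 7, this value depends only on $\mathrm{tp}_K(\bar u)$ for a suitable $K$. By Lemma 22, it can be computed with polynomially many recursive calls on tuples of polynomial size. The recursion depth depends only on $\varphi$. ∎

## C Proofs for Section 5

**Normalization.** Replace each rule $\exists z_1\cdots\exists z_n\,H\leftarrow\mathit{body}$ with $n\ge2$ by
$$\begin{aligned}
\exists z_1\,H_1(\bar x,z_1)&\leftarrow\mathit{body},\\
\exists z_i\,H_i(\bar x,z_1,\dots,z_i)&\leftarrow H_{i-1}(\bar x,z_1,\dots,z_{i-1})\qquad(2\le i\le n),\\
H&\leftarrow H_n(\bar x,z_1,\dots,z_n).
\end{aligned}$$
Here $\bar x$ lists the body variables occurring in $H$, and the $H_i$ are fresh predicates in the stratum of $H$. Each application of the first rule has exactly one continuation. So the chase is unchanged, up to the auxiliary atoms and the names of nulls. Affectedness of the original positions is unchanged as well, and the program remains stratum-warded.

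Next, add a fresh nullary extensional atom to the database and to the body of each rule without dangerous variables. It serves as the ward of these rules.

**Proof of Lemma 10.** For a family $S=(S_r)_{r\in R}$ of countable sets, define $I(S)$ like $I(\kappa)$, with $i$ ranging over $S_r$. Any family of maps $\gamma_r:S_r\to S'_r$ induces a map $\gamma$ that fixes constants and old nulls and satisfies
$$\gamma(\langle r,h,i\rangle)=\langle r,\gamma\circ h,\gamma_r(i)\rangle .$$
An atom without new nulls is fixed by $\gamma$. An atom with a new null is not in $I$, and neither is its image. Hence $\gamma$ preserves local matches and the truth of negated atoms. Induction on the construction of $I(S)$ gives:

> (H) $\gamma$ is a homomorphism from $I(S)$ to $I(S')$, and it sends matches of each $G_r$ to matches of $G_r$. If all $\gamma_r$ are bijections, then $\gamma$ is an isomorphism.

A match of the body of $r$ consists of a local match $h$ whose ward atom is present, and an independent match $g$ of $G_r$. Give the null that it creates in the chase the name $\langle r,h,g\rangle$.

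Put $J_0=I$. Let $S^{n+1}_r$ be the set of matches of $G_r$ in $J_n$, and put $J_{n+1}=I(S^{n+1})$. Both sequences increase. Every $J_n$ is contained in $I_s$, and their union is closed under the rules. Therefore $I_s=\bigcup_nJ_n=I(S^*)$, where $S^*_r=\bigcup_nS^n_r$ is the set of matches of $G_r$ in $I_s$.

By (H) and induction, $|S^n_r|=\kappa^n_r$. Hence $|S^*_r|=\kappa^*_r$, and both claims follow from (H). ∎

**Proof of Lemma 11.** We proceed in five steps.

*Step 1: states.* The *state* of an atom records its predicate, its constants and their positions, the equalities among its arguments, which arguments are new nulls, and the $K$-type in $\mathcal P$ of its tuple of old nulls. We now choose $K\ge1$.

Let $\mathrm{loc}_r(A)$ be the number of local matches $h$ of $r$ with $h(W_r)=A$. Suppose that $A$ matches $W_r$. If this binds a variable of a positive atom of $L_r$ to a new null, then $\mathrm{loc}_r(A)=0$. Negated atoms that receive a new null are true and can be omitted. What remains is a counting query on $I$ whose parameters are constants and old nulls of $A$. It comes from a finite list of formulas that depends only on $\Pi$.

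By Theorem 8, we can therefore fix $K$, depending only on $\Pi$, such that $\mathrm{loc}_r(A)$ is determined by $r$ and the state of $A$. It is efficiently computable from any atom with that state. There are polynomially many states. In the searches below, we keep one representative atom for each state reached, with placeholders for its new nulls.

*Step 2: propagation.* Write $A\to B$ if $B$ is produced in $I(\kappa)$ by some $(r,h,i)$ with $h(W_r)=A$. Such a step exists exactly if $\mathrm{loc}_r(A)\cdot\kappa_r>0$. Every null of $B$ occurs in $A$, except for the null $u=\langle r,h,i\rangle$, if one is created. In that case we call $B$ the *birth atom* $\beta(u)$.

Give constants and old nulls depth 0. Give $\langle r,h,i\rangle$ the least positive depth that exceeds the depths of all values of $h$. Then $u$ is deeper than all nulls of $A$, so it is the unique deepest null of $\beta(u)$.

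Write $A\Rightarrow B$ if there is a path $A\to\dots\to B$, possibly of length zero, every atom of which contains all nulls of $B$. We describe such a $B$ relative to $A$ by giving, for each of its nulls, its first position in $A$. *The set of these descriptions depends only on the state of $A$, and is efficiently computable.*

To see this, follow a path while recording the state of the current atom and a partial map. The map sends each position whose null has been present throughout the path to the first position of that null in $A$. This pair and $r$ determine whether an $r$-step exists, and they determine the next pair. So the claim reduces to reachability in a graph of polynomial size.

*Step 3: owners.* Old nulls keep their slots. The slots of a new null $u$ are $u$ itself, followed by the other nulls of $\beta(u)$ in order of first occurrence. There are at most $w$ of them.

Each $B\in I(\kappa)$ is the end of a path $A_0\to\dots\to A_n=B$ with $A_0\in I$. Let $j$ be least such that $A_j,\dots,A_n$ all contain every null of $B$. Then $A_j\Rightarrow B$.

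- If $j>0$, then some null $u$ of $B$ is missing from $A_{j-1}$, so $A_j=\beta(u)$. Hence $u$ is new and is the unique deepest null of $B$. We call $u$ the *owner* of $B$.
- If $j=0$, then $A_0=\alpha[t]$ for a node $t$ of $\mathcal P$, and all nulls of $B$ are slots of $t$. The owner of $B$ is the lowest of them, or the root if there are none. By Lemma 19(1) with $k=1$, the other nulls of $B$ are slots of the owner.

In both cases, the owner depends only on $B$, and all nulls of $B$ are slots of its owner.

*Step 4: labels and atoms.* Label an old null $u$ by $\mathrm{tp}_{K+1}(u)$. Label a new null $u$ by the state of $\beta(u)$ and the positions of $u$ in it. The root has its own label. For a label $\ell$, let $\mathit{At}(\ell)$ consist of the atoms owned by an element with that label, written with slot numbers. We check that this is well defined and computable.

A new null $u$ owns exactly the atoms $B$ that contain $u$ and satisfy $\beta(u)\Rightarrow B$. So Step 2 applies directly.

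An old null $u$ owns exactly the atoms $B$ that contain $u$, have all their nulls among the slots of $u$, and satisfy $\alpha[t]\Rightarrow B$ for some atom $\alpha[t]$ of $I$. Here $u$ is a slot of $t$, so $t\in T_u$. Suppose $\mathrm{tp}_{K+1}(u)=\mathrm{tp}_{K+1}(u')$, and take $g$ from Lemma 19(2). Then $g(t)$ has the same $(K+1)$-type as $t$, so $\alpha[g(t)]$ has the same state as $\alpha[t]$. By Step 2, $\alpha[g(t)]\Rightarrow g(B)$. Since $g(u[j])=u'[j]$ for all $j$, the atom $g(B)$ is owned by $u'$ and has the same expression in slot numbers as $B$.

To compute the set for an old label, take a representative $u$. Use Lemma 22 to obtain one node $t$ for each realized type $\mathrm{tp}_{K+1}(u,t)$. This type determines the states of the atoms $\alpha[t]$ and the equalities between the slots of $t$ and of $u$. It therefore suffices to apply Step 2 to these representatives. The root is treated in the same way, using the types $\mathrm{tp}_{K+1}(t)$ and the ground atoms of $I$.

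*Step 5: edges.* We retain the old tree. The label of an old child $u(e,i)$ is determined by the label of $u$ and by $e$, as in Lemma 22. So the old edges lift to the new labels, with the same $\mu_e$ and $f_e$.

Make each new null $\langle r,h,i\rangle$ a child of the owner of $h(W_r)$. This owner is the root or a null of smaller depth, so we obtain a tree. Let $u$ have label $\ell$, let $\alpha\in\mathit{At}(\ell)$, and let $r$ be an existential rule. The number of children of $u$ created by $r$ from the ward $\alpha[u]$ is
$$\mathrm{loc}_r(\alpha[u])\cdot\kappa_r .$$
The state of $\alpha[u]$ is determined by $\ell$ and $\alpha$. Hence so are this number, the common label of these children, and the injection that locates their remaining slots among those of $u$. If the number is nonzero, we add one edge for $(\ell,\alpha,r)$ with these data. Distinct $\alpha$ give distinct atoms $\alpha[u]$, because slots are pairwise distinct. Thus every new null is represented exactly once.

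A search from the root label now constructs a presentation of $I(\kappa)$. Its size, and the number of gates added, are bounded by a polynomial in the size of $\mathcal P$ that does not depend on $\kappa$. Finally, each $G_r$ is one of finitely many formulas with constants as parameters, so Theorem 8 yields $F(\kappa)$. ∎

**Proof of Lemma 12.** By (H), the support of $F(\kappa)$ depends only on the support of $\kappa$. The supports of the $\kappa^n$ increase. So at most $|R|+1$ evaluations of $F$ on 0/1-vectors give the support $R^*$ of $\kappa^*$.

We maintain a set $Z\subseteq R^*$, initially empty, of rules $r$ for which $\kappa^*_r$ is finite and known. Let $\kappa^Z$ be $\infty$ on $R^*\setminus Z$ and agree with $\kappa^*$ elsewhere. While $F(\kappa^Z)_r$ is finite for some $r\in R^*\setminus Z$, record this value as $\kappa^*_r$ and add $r$ to $Z$. When no such rule remains, output $\kappa^Z$. This takes at most $|R|+1$ further calls to Lemma 11, all with the same $\mathcal P$, so the procedure is efficient.

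For correctness, say that a match *uses* $(r',i)$, and also that it uses $r'$, if a null $\langle r',h,i\rangle$ is one of its values or is nested inside one. Each match uses finitely many pairs. We need two observations.

(a) If some match of $G_r$ in $I(\kappa)$ uses $r'$, then for every $i<\kappa_{r'}$ some match of $G_r$ in $I(\kappa)$ uses $(r',i)$. This follows from (H) by permuting indices. In particular, if $F(\kappa)_r$ is finite, then so is $\kappa_{r'}$.

(b) Let $\gamma:I(\kappa^Z)\to I(\kappa^*)$ be induced by the maps that, for each $r'$, fix the indices below $\kappa^*_{r'}$ and send the others to 0. The image of a match uses the same rules as the match itself. A match that uses no rule of $R^*\setminus Z$ is fixed by $\gamma$, and is thus a match in $I(\kappa^*)$.

*The recorded values are correct.* Suppose that $F(\kappa^Z)_r$ is finite. By (a), no match of $G_r$ in $I(\kappa^Z)$ uses a rule of $R^*\setminus Z$. By (b) and $\kappa^*\le\kappa^Z$, we obtain $F(\kappa^Z)_r=F(\kappa^*)_r=\kappa^*_r$.

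*The remaining values are infinite.* Suppose not. Among all $r\in R^*\setminus Z$ with $\kappa^*_r$ finite, and all $n$ with $\kappa^n_r=\kappa^*_r$, choose a pair with $n$ least. Then $n\ge1$.

The procedure has stopped, so $F(\kappa^Z)_r=\infty>F(\kappa^*)_r$. By (b), some match of $G_r$ in $I(\kappa^Z)$ uses a rule $r'\in R^*\setminus Z$, and so does its image in $I(\kappa^*)$. By (a), $\kappa^*_{r'}$ is finite, and every pair $(r',i)$ with $i<\kappa^*_{r'}$ is used by a match of $G_r$ in $I(\kappa^*)$.

The subinstance $I(\kappa^{n-1})$ already has $\kappa^n_r=\kappa^*_r$ matches of $G_r$, so it contains all of them. Its nulls involve only pairs $(r',i)$ with $i<\kappa^{n-1}_{r'}$. Hence $\kappa^{n-1}_{r'}=\kappa^*_{r'}$, contrary to the choice of $n$. ∎

**Proof of Corollary 14.** Combine Theorem 13, Proposition 5 and Lemma 2. To obtain $N$ in binary, compute $\min(N,2^j)$ for $j=1,2,\dots$ until the result is smaller than $2^j$. ∎

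## D Proofs for Section 6

**Proof of Theorem 15.** In the following program, $0$ and $\mathsf{stay}$ are constants.
$$\begin{aligned}
\exists u\,\mathit{Top}(u,b)&\leftarrow \mathit{Bit}(b)\\
\mathit{Lev}(u,0)&\leftarrow \mathit{Top}(u,b)\\
\exists v\,E(u,v,b,j)&\leftarrow \mathit{Lev}(u,i),\mathit{Next}(i,j),\mathit{Bit}(b)\\
\mathit{Lev}(v,j)&\leftarrow E(u,v,b,j)\\
M(u,v,d)&\leftarrow E(u,v,b,j),\mathit{Fwd}(b,d)\\
M(v,u,d)&\leftarrow E(u,v,b,j),\mathit{Back}(b,d)\\
M(u,u,\mathsf{stay})&\leftarrow \mathit{Lev}(u,i)\\
V(u,g)&\leftarrow \mathit{Lev}(u,i),\mathit{Gate}(g)\\
V(u,g)&\leftarrow \mathit{Lev}(u,i),\mathit{In}(g,d_1,g_1,d_2,g_2),M(v,v_1,d_1),V(v_1,g_1),\\
&\qquad M(v,v_2,d_2),V(v_2,g_2),\neg M(u,v,\mathsf{stay})\\
\mathit{Goal}(g)&\leftarrow \mathit{Top}(u,0),V(u,g)
\end{aligned}$$
Put $V$ and $\mathit{Goal}$ in stratum 2, and the other head predicates in stratum 1. The positive part is warded: in each rule with a dangerous variable, the first body atom is a ward.

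The database has no duplicates. It contains

- $\mathit{Bit}(0)$, $\mathit{Bit}(1)$, and $\mathit{Next}(i,i+1)$ for $0\le i<n$;
- $\mathit{Fwd}(0,\mathsf{left})$, $\mathit{Fwd}(1,\mathsf{right})$ and $\mathit{Back}(1,\mathsf{up}_1)$;
- $\mathit{Fwd}(b,\mathsf{down})$ and $\mathit{Back}(b,\mathsf{up})$ for $b=0,1$;
- $\mathit{Gate}$- and $\mathit{In}$-facts describing an acyclic network, with at most one $\mathit{In}$-fact per gate.

The nulls other than tids form two complete binary trees of depth $n$. All atoms of stratum 1 have multiplicity one. Call $v$ a *$d$-neighbour* of $u$ if $M(u,v,d)$ is derived, and let $m_g(u)$ be the multiplicity of $V(u,g)$.

A gate without inputs has $m_g(u)=1$. For a gate with the fact $\mathit{In}(g,d_1,g_1,d_2,g_2)$, we have
$$m_g(u)=1+\sum_{v\ne u}\pi(v),\qquad \pi(v)=\prod_{j=1}^{2}\ \sum_{v'\text{ a }d_j\text{-neighbour of }v}m_{g_j}(v').$$
By induction on the network, all these numbers are finite and invariant under exchanging the two trees. So $\sum_v\pi(v)$ is even, and
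$$m_g(u)\equiv1+\pi(u)\pmod 2 .$$

Say that $g$ *holds* at $u$ if $m_g(u)$ is odd, and that $\langle d\rangle g$ holds at $u$ if $g$ holds at an odd number of $d$-neighbours of $u$. A gate without inputs holds everywhere. Any other gate expresses $\neg(\langle d_1\rangle g_1\wedge\langle d_2\rangle g_2)$. Using $\mathsf{stay}$ and gates without inputs, we can implement $\neg$, $\wedge$, $\vee$ and $\langle d\rangle$ by constantly many gates, using each argument once.

The leaves of each tree correspond to the assignments to Boolean variables $x_1,\dots,x_n$. At a leaf, $x_i$ is expressed by $\langle\mathsf{up}\rangle^{n-i}\langle\mathsf{up}_1\rangle\mathit{true}$. So every Boolean formula $\psi(x_1,\dots,x_n)$ can be evaluated at the leaves by a tree-shaped network of polynomial size. The multiplicity of $\mathit{Goal}(g)$ is the value of $m_g$ at the root of one tree.

For the first claim, take a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,\psi$. Translate a universal quantifier by $\langle\mathsf{left}\rangle g\wedge\langle\mathsf{right}\rangle g$, and an existential one by the corresponding disjunction. In both cases the gate $g$ is shared, so the network has polynomial size. Its output holds at the root exactly if the formula is true.

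For the second claim, $\langle\mathsf{down}\rangle^n\psi$ holds at the root exactly if $\psi$ has an odd number of satisfying assignments. This network is a tree, say with $s$ gates. There are fewer than $2^{n+2}$ nodes, each with at most two $d$-neighbours. Therefore
$$\max_u m_g(u)\le2^{n+5}\cdot\max_u m_{g_1}(u)\cdot\max_u m_{g_2}(u),$$
and all multiplicities are at most $2^{(n+5)s}$. ∎

**Proof of Theorem 16.** For (1)⇒(2), use Theorem 1 and generate $D^+$ from $D$ by rules $\exists t\,P(t;\bar x)\leftarrow P(\bar x)$, as in [6]. The implication (2)⇒(3) is Theorem 13.

Assume (3). Run the algorithm on the copy of $D$ whose elements are numbered according to $\le$, and make the resulting circuit monotone. Name its gates by $d$-tuples of elements, for a fixed $d$. Describe it by relations $\mathit{One}$, $\mathit{Add}$, $\mathit{Mul}$ and $\mathit{Out}$. If the numeral is $\infty$, use instead a single gate $\bar g$ with $\mathit{One}(\bar g)$, $\mathit{Add}(\bar g,\bar g,\bar g)$ and $\mathit{Out}(\bar g)$.

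These relations are polynomial-time queries on ordered databases, and every such query is definable in Datalog$^{\neg s}$ [1, Section 17.4]. We can arrange that each of their tuples has exactly one derivation tree. Indeed, the rule $\mathit{Dom}(x)\leftarrow x\le x$ derives each element once, and complementing a relation twice relative to a power of $\mathit{Dom}$ removes its duplicates. Now add
$$\begin{aligned}
V(\bar g)&\leftarrow \mathit{One}(\bar g)\\
V(\bar g)&\leftarrow \mathit{Add}(\bar g,\bar g_1,\bar g_2),V(\bar g_i)\qquad\text{(one rule for each } i=1,2)\\
V(\bar g)&\leftarrow \mathit{Mul}(\bar g,\bar g_1,\bar g_2),V(\bar g_1),V(\bar g_2)\\
\mathit{Goal}&\leftarrow \mathit{Out}(\bar g),V(\bar g).
\end{aligned}$$
By induction on the circuit, the number of derivation trees of $V(\bar g)$ is the value of $\bar g$. The special gate for $\infty$ has infinitely many. So $\mathit{Goal}$ has $f(D)$ derivation trees. ∎

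**Proof of Corollary 17.** By Proposition 5 and Theorem 13, we can settle the cases with an infinite multiplicity directly. Otherwise we subtract the two circuits and obtain an instance of PosSLP.

Conversely, represent each gate of a circuit over $+,-,\times$ as a difference of two monotone gates, using $(a-b)(c-d)=(ac+bd)-(ad+bc)$ for products. Store the resulting monotone circuit as a database, and evaluate it by the rules for $V$ in the preceding proof. The original value is positive exactly if one designated $V$-atom has larger multiplicity than another. ∎

## E Proof for Section 7

**Proof of Proposition 18.** Let $\Pi$ be a Datalog$^{\pm,\neg sg}$ program, and let
$$D_{m,n}=\{P(p_i;a):i\in[m]\}\cup\{Q(q_j;a):j\in[n]\},$$
where the tids are distinct constants that do not occur in $\Pi$. Write $I_s^{m,n}$ for the chase of $D_{m,n}$ up to stratum $s$, and $\Delta_{m,n}$ for the set of constants of $\Pi$ and $D_{m,n}$.

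We claim that for each $s$ there is $N_s\ge1$ with the following property. Whenever $N_s\le m\le m'$ and $N_s\le n\le n'$, we have $I_s^{m,n}\subseteq I_s^{m',n'}$, and the two instances have the same ground atoms over $\Delta_{m,n}$.

This is clear for $s=0$. Suppose that it holds for $s-1$. Negation is ground, so from $N_{s-1}$ on, every rule application of stratum $s$ for $D_{m,n}$ is also one for $D_{m',n'}$. This gives the inclusion.

The ground atoms fall into finitely many classes under permutations of the $p_i$ and of the $q_j$. By symmetry, $I_s^{m,n}$ contains either all or none of the members of a class that lie over $\Delta_{m,n}$. By the inclusion, the set of classes that occur grows with $(m,n)$. It is therefore constant for $m,n\ge N_s$, for some $N_s\ge N_{s-1}$. This proves the claim.

Let $N$ be the bound for the last stratum. The tuple $(p_1;a)$ belongs to $P\cap_{mb}Q$ for $D_{N,N}$, but not for $D_{N+1,N}$. The relation $P\ominus Q$ is nonempty for $D_{N+1,N}$, but empty for $D_{N+1,N+1}$. If $\Pi$ computed either operation, this would contradict the inclusion between the chases. ∎
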